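# ABOUT LIMITING REGULARITY CRITERIA: LIPSCHITZ MAPPINGS OF $\ell_2$ AND $c_0$ WHICH ARE NONSINGULAR EVERYWHERE AND OPEN NOWHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz homeomorphism of $\ell_2$ onto the complement of a prescribed countable dense set is constructed whose generalized Jacobian lies, at every point, in a line segment of invertible operators. Kruger's limiting dual regularity constant of this mapping is positive everywhere, yet the mapping is nowhere open, hence nowhere semiregular. Thus finite dimensionality cannot be dropped from the limiting regularity criterion, or from Clarke's inverse function theorem, even if the hypothesis is imposed at all points and openness is requested at only one. The segments cannot all be reduced to points. On $c_0$, a Lipschitz mapping with everywhere positive limiting constant can have nowhere dense range. A corresponding example is given for pairs of closed sets.

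*Mathematics Subject Classification*: 49J52, 49J53, 58C15, 46T20.

*Key words and phrases*: Metric regularity, Semiregularity, Limiting normal cone, Generalized Jacobian, Extremal principle, Hilbert space.

## 1. INTRODUCTION

This paper examines how much primal regularity follows from limiting dual conditions in infinite dimensions.

Kruger [12] arranges regularity properties of multifunctions by means of constants. The weakest primal property in his scheme, *semiregularity* (see also [6]), is measured by a constant $\theta$, and *metric regularity* by a constant $\hat\theta\le\theta$. The limiting normal cone gives a dual constant $\bar\eta$. For closed graphs in finite dimensions, [12, Theorem 6 (vii), (viii)] yields $\bar\eta=\hat\theta$, which is the criterion of Mordukhovich [13]. A stronger hypothesis, nonsingularity of the generalized Jacobian, underlies Clarke's inverse function theorem [7].

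In infinite dimensions these conditions are known to be insufficient when imposed at one point; see Example 1 below and [9, Example 4.1]. Positive results add an assumption, such as partial sequential normal compactness [14, Theorem 4.18], an approximation which is uniform in directions [5, 10, 16], or a uniform bound on the right inverses of nearby derivatives [8].

A weaker statement remains conceivable. If $\bar\eta>0$ at *every* point, then by the Baire theorem $\bar\eta$ is bounded away from zero on a dense subset of some ball. One might therefore expect a Lipschitz mapping to be regular *somewhere*. Theorem 1 confirms this in Asplund spaces for strictly Hadamard differentiable mappings with invertible derivatives.

Our main result, Theorem 2, shows that the statement fails in Hilbert space as soon as the derivative is allowed to be a segment of invertible operators. We know of no earlier example in the literature in which a generalized Jacobian is nonsingular everywhere and the mapping is nowhere open.

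The construction draws on infinite-dimensional topology. Anderson [1] showed that removing a countable set from $\ell_2$ does not change its topological type. Bessaga [3] removed a point by a diffeomorphism, using an incomplete norm; see [2, 4] for developments. Lemma 1 is an adaptation of his method. The additional tasks here are to obtain a Lipschitz bound, and to prevent the degeneracy caused by each removal from accumulating at any point.

Section 2 contains the definitions, the positive result and three elementary examples. Section 3 treats Hilbert space. Section 4 gives an independent construction in $c_0$, based on a shift in the spirit of Kakutani [11]. Section 5 deals with collections of sets.

All spaces are real Banach spaces. $B_r(x)$ is a closed ball, $B$ is the closed unit ball, and $I$ is the identity. Fréchet and sequential limiting normal cones are denoted by $N$ and $\bar N$, as in [12]. Diffeomorphisms are $C^1$ in the Fréchet sense. The operator $h\mapsto\langle\xi,h\rangle v$ is written $v\otimes\xi$.

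## 2. REGULARITY AND NONSINGULARITY

### 2.1. Constants

Let $F:X\rightrightarrows Y$ have closed graph, and let $z=(x,y)\in\operatorname{gph}F$. The constants of [12] which we need are

$$\theta_\rho[F](z)=\sup\{r\ge0\mid B_r(y)\subset F(B_\rho(x))\},\qquad \theta[F](z)=\liminf_{\rho\downarrow0}\frac{\theta_\rho[F](z)}{\rho},$$

$$\eta[F](z)=\inf\{\|x^*\|\mid (x^*,y^*)\in N(z|\operatorname{gph}F),\ \|y^*\|=1\},$$

$$\bar\eta[F](z)=\inf\{\|x^*\|\mid (x^*,y^*)\in \bar N(z|\operatorname{gph}F),\ \|y^*\|=1\}.$$

The uniform constants $\hat\theta[F](z)$ and $\hat\eta[F](z)$ are the lower limits of $\theta_\rho[F](z')/\rho$ and of $\eta[F](z')$ as $z'\to z$ in the graph ($z'=z$ allowed) and $\rho\downarrow0$. For a single-valued $f$ we write $x$ in place of $(x,f(x))$.

Clearly $\bar\eta\le\eta$. By [12, Theorem 6], $\hat\theta\le\theta\le\eta$, and

$$\hat\theta=\hat\eta\quad\text{if $X$ and $Y$ are Asplund.}\tag{1}$$

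If $\dim Y<\infty$, compactness of the unit sphere shows that $\bar\eta>0$ implies $\hat\eta>0$. Examples in Asplund spaces therefore require $\dim Y=\infty$.

The inequality $\bar\eta>0$ implies the kernel conditions $(RD)_M$ and $(URDL)_M$ of [12]. In infinite dimensions it is strictly stronger: an injective compact self-adjoint operator on $\ell_2$ satisfies both and has $\bar\eta=0$. We work with the stronger condition.

### 2.2. Nonsingularity

Let $f:X\to Y$ be Lipschitz, and put $\Delta_tf(u;h)=(f(u+th)-f(u))/t$. Consider the following property at a point $x$.

**(NS)** There is a nonempty norm-compact convex set $\mathcal A$ of isomorphisms of $X$ onto $Y$ such that

$$\lim_{u\to x,\ t\downarrow0}d\big(\Delta_tf(u;h),\mathcal Ah\big)=0\quad\text{for every }h\in X.\tag{2}$$

In finite dimensions, (NS) is equivalent to the hypothesis of Clarke's theorem. If $\mathcal A$ is a singleton, (2) is strict Hadamard differentiability. If (2) is uniform over $h\in B$, then $\mathcal A$ is a strict prederivative in the sense of Ioffe [10], and metric regularity follows [5, 16].

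By the *generalized Jacobian* $\partial f(x)$ we mean the set of bounded linear operators $T$ with

$$\langle y^*,Th\rangle\le\limsup_{u\to x,\ t\downarrow0}\langle y^*,\Delta_tf(u;h)\rangle\quad\text{for all }h\in X,\ y^*\in Y^*.$$

This set contains the generalized Jacobians formed from limits of derivatives in [7, 17, 18].

**Proposition 1.** *Let a Lipschitz mapping $f$ satisfy* (NS) *at $x$. Then*

- (i) $\bar\eta[f](x)\ge\min_{T\in\mathcal A}\|T^{-1}\|^{-1}>0$;
- (ii) *if $\mathcal A$ is a segment, then $\partial f(x)\subset\mathcal A$.*

*Proof.* (i) Let $(x^*,y^*)$ be the weak\* limit of Fréchet normals $(x_i^*,y_i^*)$ to the graph at $(u_i,f(u_i))$, where $u_i\to x$. These normals are bounded. Fix $h$ and choose $t_i\downarrow0$ such that

$$\langle x_i^*,h\rangle+\langle y_i^*,\Delta_{t_i}f(u_i;h)\rangle\le1/i.$$

By (2), a subsequence of the quotients converges in norm to $Th$ for some $T\in\mathcal A$. Hence $\langle x^*+T^*y^*,h\rangle\le0$. Since $h$ is arbitrary, the separation theorem shows that the compact convex set $\{x^*+T^*y^*\mid T\in\mathcal A\}$ contains $0$. This proves (i).

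(ii) Let $\mathcal A=[A,A+C]$ and $T\in\partial f(x)$. By separation, $(T-A)h\in[0,Ch]$ for every $h$. Thus $Ch\mapsto(T-A)h$ is a well-defined linear mapping of the range of $C$, and every nonzero vector is an eigenvector of it with eigenvalue in $[0,1]$. Such a mapping is scalar, so $T=A+sC$ with $s\in[0,1]$. ■

### 2.3. Nonsingularity at every point

**Theorem 1.** *Let $X$ and $Y$ be Asplund. Suppose that a Lipschitz mapping $f:X\to Y$ satisfies* (NS)*, with sets $\mathcal A(x)$, at all points of an open set $V$, and that for some $\kappa<\infty$*

$$\|ST^{-1}\|\le\kappa\quad\text{for all }x\in V\text{ and }S,T\in\mathcal A(x).$$

*Then $f$ is metrically regular at all points of a dense open subset of $V$. In particular, this holds if every $\mathcal A(x)$ is a singleton.*

*Proof.* The sets $V_k=\{x\in V\mid\|T^{-1}\|\le k\text{ for all }T\in\mathcal A(x)\}$ cover $V$. Hence every nonempty open subset of $V$ contains an open ball $V'$ in which some $V_k$ is dense.

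Let $x\in V'$ and $\|h\|=1$. Take $u_i\in V_k$ with $u_i\to x$. By (2) at $u_i$, there are $t_i\downarrow0$ with $\liminf\|\Delta_{t_i}f(u_i;h)\|\ge1/k$. By (2) at $x$, we get $\|Sh\|\ge1/k$ for some $S\in\mathcal A(x)$. Consequently $\|Th\|\ge1/(k\kappa)$ for all $T\in\mathcal A(x)$.

Proposition 1 gives $\eta[f]\ge1/(k\kappa)$ on $V'$, and (1) gives the same bound for $\hat\theta[f]$. ■

### 2.4. Examples

Three elementary examples show which parts of the problem are easy.

**Example 1** (one point). The mapping $f(x)=(n^{-1}\tanh(nx_n))_n$ of $\ell_2$ satisfies (NS) at $0$ with $\mathcal A=\{I\}$, although its range is relatively compact. Its Gâteaux derivative is not invertible at any $x$ for which $(nx_n)$ is unbounded, and such points are dense.

**Example 2** (multifunctions). Let $F(t)=\{y\in\ell_2\mid\sum n^2y_n^2\le t\}$, $t\in\mathbb R$. The graph is closed and convex. Every nonzero normal at $(t,y)$ is a positive multiple of $(-1,(2n^2y_n)_n)$, so $\bar\eta[F]\in(0,\infty]$ everywhere. The range is a proper subspace, so $\theta[F]=0$ everywhere. Here $\bar\eta$ is positive because there are very few normals. For a Lipschitz mapping of Hilbert space, by contrast, every $y^*$ occurs in a limiting normal.

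**Example 3** (the Fréchet constant). Morse [15] constructed a continuous function $w$ on an interval such that, at each point and from each side, the absolute difference quotients have finite lower limit and infinite upper limit. After a smooth change of variable, $w$ is defined on $\mathbb R$. Put $f(x_1,x_2)=(x_1,x_2+w(x_1))$.

The difference quotients of $f^{-1}$ are unbounded at every point, so $\theta[f]=0$ everywhere. Suppose $(0,y^*)$ is a Fréchet normal to the graph. Varying $x_2$ gives $y_2^*=0$. Varying $x_1$ from both sides, along sequences with bounded quotients, gives $y_1^*=0$. Thus $\eta[f]>0$ everywhere. However, $\bar\eta[f]=\hat\theta[f]=0$.

## 3. MAPPINGS OF HILBERT SPACE

### 3.1. The main theorem

Let $H=\ell_2$, with basis $(e_n)_{n\ge1}$. For an invertible operator $A$ on $H$ put

$$|A|=(A^*A)^{1/2},\quad U(A)=A|A|^{-1},\quad S(A)=[A,U(A)],\quad m(A)=\max(1,\|A^{-1}\|).$$

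The operator $U(A)$ is orthogonal, and both $U$ and $m$ are norm continuous. Every $T\in S(A)$ has the form $U(A)((1-s)|A|+sI)$ with $s\in[0,1]$. It is therefore invertible, and

$$U(T)=U(A),\qquad m(T)\le m(A),\qquad\|T\|\le\max(1,\|A\|).\tag{3}$$

**Theorem 2.** *Let $D$ be a countable dense subset of $H$, and let $\varepsilon\in(0,1)$. There is a homeomorphism $f$ of $H$ onto $H\setminus D$ such that*

- (i) *$f$ is $(1+\varepsilon)$-Lipschitz, and $\|f(x)-x\|\le\varepsilon$ for all $x$;*
- (ii) *at every $x\in H$, property* (NS) *holds with $\mathcal A=S(A_x)$ for some invertible operator $A_x$;*
- (iii) *for all $x$ in a dense $G_\delta$ set, $A_x$ is orthogonal.*

Since $f(H)$ has empty interior, Proposition 1 gives the following.

**Corollary 2.1.** *At every $x\in H$, the generalized Jacobian of this mapping lies in a segment of invertible operators, and*

$$\bar\eta[f](x)>0,\qquad\theta_\rho[f](x)=0\quad\text{for all }\rho>0.$$

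*Moreover, $\bar\eta[f]\ge1$ on a dense $G_\delta$ set.*

By Theorem 1, the segments cannot all be singletons, even on a small ball.

The points of $D$ will be removed one at a time. Each removal creates derivatives with arbitrarily large inverses. We carry it out inside a ball on which the derivative has first been made almost orthogonal, and it barely affects a prescribed finite-dimensional subspace. A point which enters a new region of degeneracy thus loses all the degeneracy it had before.

### 3.2. Removing one point

Let $W=\mathbb R\times H$ with the Hilbert norm.

**Lemma 1.** *There is a diffeomorphism $\beta$ of $W$ onto $W\setminus\{0\}$ which preserves the first coordinate $t$, is the identity on $\{\|w\|\ge1\}$, and has bounded derivative on $\{|t|\ge\tau\}$ for every $\tau>0$.*

*Proof.* Put

$$\omega(z)=\Big(\sum_n4^{-n}z_n^2\Big)^{1/2},\qquad\nu(t,z)=\big(t^2+t^2\|z\|^2+\omega(z)^2\big)^{1/2}.$$

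The function $\nu$ is positive and smooth on $W\setminus\{0\}$, and

$$|\nu(t,z)-\nu(t,z')|\le|t|\,\|z-z'\|+\omega(z-z').\tag{4}$$

Choose a smooth $\gamma:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, with $|\gamma'|\le4$. Let

$$p(s)=\frac1{16}\sum_{n\ge1}\gamma(2^ns)e_n,\qquad s>0.$$

The sum is locally finite and vanishes for $s\ge1/2$. Only a term with $1/2<2^ns<1$ can have nonzero derivative. Hence $\|p'(s)\|\le1/(4s)$ and $\omega(p'(s))\le1/4$, so that

$$|t|\,\|p'(s)\|+\omega(p'(s))\le1/2\quad\text{whenever }s\ge|t|,\ s>0.\tag{5}$$

Define $b:W\setminus\{0\}\to W$ by $b(t,z)=(t,z+p(\nu(t,z)))$. The solutions of $b(t,z)=(t,y)$ correspond to the positive fixed points of $\psi(s)=\nu(t,y-p(s))$. We have $\psi\ge|t|$. If $t\ne0$, then (4) and (5) show that $\psi$ is a contraction of $[|t|,\infty)$. If $t=0$, it extends to a contraction of $[0,\infty)$, and

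$$\psi(0)^2=\sum_n4^{-n}(y_n-1/16)^2>0$$

because $y\in\ell_2$. In either case there is exactly one positive fixed point. Thus $b$ is bijective.

The $z$-derivative of the second component of $b$ is $I+p'\otimes\partial_z\nu$. By (4) and (5), $|\langle\partial_z\nu,p'\rangle|\le1/2$, so this operator has the inverse

$$I-(1+\langle\partial_z\nu,p'\rangle)^{-1}\,p'\otimes\partial_z\nu.$$

Hence $b$ is a diffeomorphism. Outside $\Sigma=\{\nu<1/2\}$ we have $b(w)=w$ and $b'(w)=I$. The set $\Sigma_\tau=\Sigma\cap\{|t|\ge\tau\}$ is bounded and is mapped by $b$ onto itself. Both $p'(\nu)$ and $\nu'$ are bounded on it, and therefore so is $(b^{-1})'$.

It remains to make the support bounded. Put

$$J(t,z)=\Big(t,\ \frac{\omega(v)}{\|v\|}\,v-e_1\Big),\qquad v=z+2e_1.$$

The mapping $v\mapsto\omega(v)v/\|v\|$ of $H\setminus\{0\}$ has the inverse $v\mapsto\|v\|v/\omega(v)$. So $J$ is a diffeomorphism of $\{z\ne-2e_1\}$ onto $\{z\ne-e_1\}$, and $J(0)=0$. On $\Sigma$ we have $1/2<\omega(v)<3/2$, whence

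$$J(\Sigma)\subset\{|t|<1/2,\ 1/2<\|z+e_1\|<3/2\}.$$

Thus $Jb^{-1}J^{-1}$, extended by the identity to the line $\{z=-e_1\}$, is a diffeomorphism $\beta_0$ of $W$ onto $W\setminus\{0\}$. It is the identity on $\{\|w\|\ge3\}$.

On $\Sigma_\tau$ both $\|v\|$ and $\omega(v)$ are bounded above and away from zero. Hence $J'$ is bounded on $\Sigma_\tau$, and $(J^{-1})'$ is bounded on $J(\Sigma_\tau)$. It follows that $\beta_0'$ is bounded on $\{|t|\ge\tau\}$. Take $\beta(w)=\beta_0(3w)/3$. ■

We shall use slowly varying cutoffs. Since $\int_1^\infty ds/s=\infty$, for each $\delta>0$ there are $R>1$ and a smooth nondecreasing $\varphi:[0,\infty)\to[0,1]$ with

$$\varphi=0\text{ on }[0,1],\qquad\varphi=1\text{ on }[R,\infty),\qquad s\varphi'(s)\le\delta/4.\tag{6}$$

**Lemma 2.** *Let $P$ be the orthogonal projection onto a finite-dimensional subspace $E\subset H$, and let $\delta\in(0,1)$, $\varrho>0$. There is a diffeomorphism $G$ of $H$ onto $H\setminus\{0\}$ which is the identity on $\{\|x\|\ge\varrho\}$ and satisfies, for all $x$,*

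$$\|G'(x)\|\le1+\delta,\qquad\|(G'(x)-I)P\|\le\delta,\qquad P(G'(x)-I)=0.$$

*Proof.* We compensate for the large derivatives of $\beta$ by a radial contraction. For $w\ne0$ put $K(w)=\|\beta'(\beta^{-1}(w))\|$. This function is continuous and at least $1$. It equals $1$ on $\{\|w\|\ge1\}$ and is bounded on each set $\{|t|\ge\tau\}$.

Call a $C^1$ function $\chi:W\to[0,1]$ *admissible* if $\chi(0)=0$, its derivative is bounded, $s\mapsto\chi(t,sz)$ is nondecreasing on $(0,\infty)$ for all $(t,z)$, and $K$ is bounded on $\{\chi>0\}$. We claim that at each $(t_0,z_0)\ne0$ some admissible function is positive.

Let $\sigma(s)=e^{-1/s}$ for $s>0$ and $\sigma(s)=0$ otherwise. If $t_0\ne0$, take $\sigma(|t|-|t_0|/2)$. If $t_0=0$, take

$$\sigma(\tau^2-t^2)\;\sigma\Big(\|z\|-\frac{\|z_0\|}2\Big)\;\sigma\Big(\tau^2-\Big\|\frac z{\|z\|}-\frac{z_0}{\|z_0\|}\Big\|^2\Big),$$

understood as zero for $z=0$. The points of the unit ball where this function is positive lie within $2\tau$ of the compact set $\{(0,sz_0/\|z_0\|)\mid\|z_0\|/2\le s\le1\}$. The function $K$ is bounded near that set, so the claim holds for small $\tau$.

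By separability, countably many sets $\{\chi_j>0\}$ with admissible $\chi_j$ cover $W\setminus\{0\}$. Since $\chi_j'=0$ wherever $\chi_j=0$, each function $(\chi_j+\|\chi_j'\|)K$ is bounded. Take $\varphi$ and $R$ from (6). With sufficiently small coefficients $a_j>0$, the function $\lambda_0=\sum a_j\chi_j$ is $C^1$ and positive on $W\setminus\{0\}$, and

$$(\lambda_0+\|\lambda_0'\|)K\le\delta/(4R).\tag{7}$$

For $w=(t,z)$ put

$$\lambda(w)=1-(1-\varphi(\|w\|))(1-\lambda_0(w)),\qquad\Lambda(w)=\lambda(w)z.$$

For $z\ne0$, the function $s\mapsto\lambda(t,sz)$ is positive and nondecreasing on $(0,\infty)$, and equals $1$ for large $s$. Hence $(t,z)\mapsto(t,\Lambda(t,z))$ is a bijection of $W\setminus\{0\}$. It is a diffeomorphism, because $\partial_z\Lambda=\lambda I+z\otimes\partial_z\lambda$ with $\lambda>0$ and $\langle\partial_z\lambda,z\rangle\ge0$.

Let $\Gamma=\Lambda\circ\beta:W\to H$. Then $\Gamma(t,\cdot)$ is a diffeomorphism of $H$ onto $H$ if $t\ne0$, and onto $H\setminus\{0\}$ if $t=0$. Its derivative is estimated in three regions:

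- If $\|w\|<1$, then $\|\beta(w)\|<1$, and (7) gives $\|\Gamma'(w)\|\le1$.
- If $1\le\|w\|\le R$, then (6) and (7) give $\|\Gamma'(w)\|\le\lambda(w)+\|w\|\,\|\lambda'(w)\|\le1+\delta/2$.
- If $\|w\|\ge R$, then $\Gamma(t,z)=z$.

Identify $E^\perp$ isometrically with $H$. For $\mu>0$ define

$$G_0(e+z)=e+\Gamma(\mu^2\|e\|^2,z),\qquad e\in E,\ z\in E^\perp.$$

This is a diffeomorphism of $H$ onto $H\setminus\{0\}$. It is the identity outside a bounded set, and $PG_0=P$. Since $\partial_t\Gamma=0$ for $t\ge R$, the $e$-derivative of the second term has norm at most $4\mu\sqrt R$. Choose $\mu$ so that this is at most $\delta/2$. Then $G_0$ satisfies the three required estimates. So does $G(x)=sG_0(x/s)$, which has the required support for small $s>0$. ■

### 3.3. The inductive step

Let $P_k$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_k)$. The seminorms

$$\|T\|_k=\max(\|TP_k\|,\|P_kT\|)$$

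increase with $k$ and do not exceed $\|T\|$.

**Lemma 3.** *Let $\Phi$ be a diffeomorphism of $H$ onto an open subset of $H$, and let $c\in H$, $k\in\mathbb N$, $\varepsilon>0$. There are $0<\varrho<r<\varepsilon$ and a Lipschitz diffeomorphism $g$ of $H$ onto $H\setminus\{c\}$, equal to the identity on $\{\|x-c\|\ge r\}$, such that the operators $A=\Phi'(x)$ and $A^+=(\Phi\circ g)'(x)$ satisfy the following.*

- (a) *If $\|x-c\|\ge\varrho$, then*
$$d(A^+,S(A))\le\varepsilon,\qquad\|U(A^+)-U(A)\|\le\varepsilon,\qquad m(A^+)\le m(A)+\varepsilon.$$
- (b) *If $\|x-c\|<\varrho$, then*
$$\|A^+\|\le1+\varepsilon,\qquad\|A^+-U(A)\|_k\le\varepsilon,\qquad\|U(A^+)-U(A)\|_k\le\varepsilon.$$

*Proof.* We may assume $c=0$. Put $A_0=\Phi'(0)$, $U_0=U(A_0)$ and $Q=|A_0|^{-1}$, so that $A_0Q=U_0$. For a small $\delta>0$, take $\varphi$ and $R$ from (6), and set $r=\delta$, $\varrho=\delta/R$. Below, $o(1)$ denotes a quantity which tends to zero in norm as $\delta\downarrow0$, uniformly over the points under consideration.

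Define

$$Q_s=(1-s)Q+sI,\qquad s(x)=\varphi(\|x\|/\varrho),\qquad q(x)=Q_{s(x)}x.$$

By (6), $\|q'(x)-Q_{s(x)}\|\le\delta\|Q-I\|$. The operators $Q_s$, $0\le s\le1$, are uniformly positive definite. For small $\delta$, the mapping $q$ is therefore Lipschitz, $C^1$ and strongly monotone, and hence a diffeomorphism of $H$. It equals $Q$ on $\varrho B$ and is the identity on $\{\|x\|\ge r\}$.

Take $G$ from Lemma 2 with $E=P_kH+U_0^*P_kH$, and put $g=q\circ G$. Being injective, $G$ and $g$ map the open balls of radii $\varrho$ and $r$, respectively, into themselves.

If $\|x\|\ge r$, then $A^+=A$. If $\|x\|<r$, then $A=A_0+o(1)$ and $\Phi'(g(x))=A_0+o(1)$.

Suppose $\varrho\le\|x\|<r$. Then $A^+=A_0Q_{s(x)}+o(1)$, and $A_0Q_{s(x)}$ belongs to the compact set $S(A_0)$. For small $\delta$, assertion (a) follows from (3) and the continuity of $U$ and $m$.

Suppose $\|x\|<\varrho$. Then $A^+=\Phi'(g(x))\,Q\,G'(x)$, so the operator $T=U_0^*A^+$ equals $G'(x)+o(1)$. Thus $\|T\|\le1+o(1)$, and the restrictions of $T-I$ and $T^*-I$ to $E$ are $o(1)$. The identities

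$$U(T)-I=(T-I)-U(T)(|T|+I)^{-1}(T^*T-I),$$

$$T^*T-I=T^*(T-I)+(T^*-I)$$

and the bound $\|(|T|+I)^{-1}\|\le1$ show that $U(T)-I$ is $o(1)$ on $E$. The same argument applies to $U(T)^*=U(T^*)$. Hence, both for $C=T$ and for $C=U(T)$,

$$\|U_0C-U_0\|_k=\max\big(\|(C-I)P_k\|,\ \|(C^*-I)U_0^*P_k\|\big)=o(1).$$

Since $A^+=U_0T$, $U(A^+)=U_0U(T)$ and $U(A)=U_0+o(1)$, assertion (b) follows. ■

### 3.4. Proof of Theorem 2

*Construction.* Enumerate $D=\{d_1,d_2,\dots\}$ without repetitions, and put $f_1=I$. Suppose that $f_k=g_1\circ\dots\circ g_{k-1}$ is a diffeomorphism of $H$ onto $H\setminus\{d_1,\dots,d_{k-1}\}$, with all $g_j$ Lipschitz. Choose $\varepsilon_k\in(0,2^{-k-1}\varepsilon)$ such that

$$\varepsilon_k\operatorname{Lip}(g_j\circ\dots\circ g_{k-1})\le2^{-k}\quad\text{for all }j<k.\tag{8}$$

Apply Lemma 3 to $f_k$, $c_k=f_k^{-1}(d_k)$, $k$ and $\varepsilon_k$. This gives $g_k$ and $\varrho_k$. Put $f_{k+1}=f_k\circ g_k$ and $\delta_j=\sum_{k\ge j}\varepsilon_k$.

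Each $g_k$ moves points by at most $2\varepsilon_k$. By (8), the uniform limits $\Psi_j=\lim_kg_j\circ\dots\circ g_k$ exist. Put $f=\Psi_1=\lim f_k$. Then

$$f=f_j\circ\Psi_j,\qquad\|\Psi_j(x)-x\|\le2\delta_j.\tag{9}$$

By Lemma 3 and (3), $\|f_{k+1}'(x)\|\le\max(1,\|f_k'(x)\|)+\varepsilon_k$. So all $f_k$ are $(1+\varepsilon)$-Lipschitz. Together with (9), this proves (i).

*The range.* By (9), $f(H)\subset\bigcap_jf_j(H)=H\setminus D$, and $f_j^{-1}(f(x))\to x$ uniformly in $x$. Thus $f$ is injective and its inverse is continuous.

Let $y\notin D$. The points $x_k=f_k^{-1}(y)$ satisfy $x_k=g_k(x_{k+1})$, so they converge to some $x$. Since $\|f_k(x)-y\|\le2\|x-x_k\|$, we get $f(x)=y$. Hence $f$ is a homeomorphism of $H$ onto $H\setminus D$.

*The operators $A_x$.* Write $A_k(x)=f_k'(x)$, $U_k(x)=U(A_k(x))$ and $S_k(x)=S(A_k(x))$. In both cases of Lemma 3, the endpoints of $S_{k+1}(x)$ lie within $\varepsilon_k$ of $S_k(x)$ in the seminorm $\|\cdot\|_k$. By convexity and summation, for all $x$ and all $l\ge k$,

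$$\text{every element of }S_l(x)\text{ lies within }\delta_k\text{ of }S_k(x)\text{ in }\|\cdot\|_k.\tag{10}$$

Fix $x$. Since $\|U_{k+1}(x)-U_k(x)\|_k\le\varepsilon_k$, the operators $U_k(x)$ and their adjoints converge strongly. The limit $U_x$ of $U_k(x)$ is therefore orthogonal. There are two cases.

*Case 1: alternative* (b) *occurs at $x$ for infinitely many $k$.* Along these indices, $A_{k+1}(x)\to U_x$ strongly. Put $A_x=U_x$.

*Case 2: alternative* (a) *occurs at $x$ for all $k\ge k_0$.* For $k\ge k_0$, statement (10) then holds at $x$ in the operator norm. Since each $S_k(x)$ is compact and $\delta_k\to0$, the sequence $(A_l(x))$ is totally bounded. Also $m(A_l(x))\le m(A_{k_0}(x))+1$ for $l\ge k_0$. So a subsequence converges in norm to an invertible operator $A_x$, and $U(A_x)=U_x$.

In both cases there is a subsequence along which $A_k(x)\to A_x$ and $U_k(x)\to U(A_x)$ strongly.

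*Proof of* (ii). Since $f$ is Lipschitz, it suffices to verify (2) for finitely supported unit vectors $h$. Let $\gamma>0$. Choose $k$ in the above subsequence such that $P_kh=h$, $\delta_k<\gamma$, and the inequalities

$$\|A_k(u)h-A_xh\|<\gamma,\qquad\|U_k(u)h-U(A_x)h\|<\gamma$$

hold at $u=x$. By continuity they hold on an open ball $V$ around $x$. Applying (10) at the points of $V$, we obtain

$$f_l'(u)h\in S(A_x)h+2\gamma B\quad\text{for all }u\in V,\ l\ge k.$$

The set on the right is closed and convex. By integration it contains $\Delta_tf_l(u;h)$ whenever $u,u+th\in V$. Letting $l\to\infty$, we see that it contains $\Delta_tf(u;h)$. This proves (2).

*Proof of* (iii). Case 1 holds on the set

$$\bigcap_j\bigcup_{k\ge j}\{x\mid\|x-c_k\|<\varrho_k\}.$$

For each $j$, the points $f_j^{-1}(d_k)$, $k\ge j$, are dense in $H$, and $\|f_j^{-1}(d_k)-c_k\|\le2\delta_j$. Since $\delta_j\to0$, every tail of $(c_k)$ is dense. The displayed set is thus a dense $G_\delta$. ■

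## 4. MAPPINGS OF $c_0$

The range in Theorem 2 is dense. In the Asplund space $c_0$ it can be made nowhere dense.

**Theorem 3.** *There is an injective Lipschitz mapping $f:c_0\to c_0$ with nowhere dense range which satisfies* (NS) *at every point. The sets $\mathcal A$ can be taken to consist of compact perturbations of the identity.*

*Proof.* We work in $X=c_0(\mathbb N\times\mathbb N)$, with unit vectors $e_{k,n}$. The first index numbers the *rows*. Fix a compact nowhere dense set $C\subset[1/4,1/2]$ of measure $1/8$, and put

$$\psi(t)=8\operatorname{mes}\big(C\cap(-\infty,t]\big).$$

This function is nondecreasing, $8$-Lipschitz and locally constant off $C$. It equals $0$ for $t\le1/4$ and $1$ for $t\ge1/2$. Fix also a dense sequence $(c_k)$ of finitely supported vectors such that $c_k$ vanishes in the rows numbered $k$ and higher.

*Construction.* We define functions $b_k$ and numbers $\rho_k>0$ inductively. Once $\rho_j$ is chosen, put

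$$\zeta_j(x)=\min\Big(\rho_j/8,\ \inf_nd(x_{j,n},\rho_jC)\Big).$$

This function is Lipschitz and depends locally on finitely many coordinates of row $j$. Let $b_1=1$ and

$$b_k(x)=\min\Big(1,\ \min_{j<k}\frac{2\zeta_j(x)}{\zeta_j(c_k)}\Big),\qquad k>1.$$

Let $L_k\ge1$ be a Lipschitz constant of $b_k$. Choose $\rho_k\le2^{-k}/L_k$ so that no coordinate of any $c_i$ belongs to $\rho_kC$. This excludes only a meagre set of values, and it makes all the denominators $\zeta_k(c_i)$ positive. Put

$$v_k(x)=\rho_k\sum_n\psi(x_{k,n}/\rho_k)e_{k,n+1},\qquad f(x)=x-\sum_kb_k(x)v_k(x).$$

The sum defining $v_k$ is locally finite. The terms $b_kv_k$ are $9$-Lipschitz and take values in different rows, so $f$ is Lipschitz. Each coordinate of $f(x)-x$ depends only on lexicographically earlier coordinates of $x$. As this order is a well-ordering, $f$ is injective.

*Nonsingularity.* Fix $x$ and $h$. We have

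$$\Delta_t(b_kv_k)(u;h)=\Delta_tb_k(u;h)\,v_k(u+th)+b_k(u)\,\Delta_tv_k(u;h).\tag{11}$$

The norm of this vector is at most $2^{-k}\|h\|+8\sup_n|h_{k,n}|$, which tends to $0$ as $k\to\infty$, uniformly in $u$ and $t$. It therefore suffices to examine each row separately as $u\to x$ and $t\downarrow0$.

Near $x$, the function $b_k$ depends on a finite set $I_k$ of coordinates from rows $1,\dots,k-1$. Hence $\Delta_tb_k(u;h)=\langle\xi_k,h\rangle$ for some functional $\xi_k$ supported on $I_k$ with $\|\xi_k\|\le L_k$. Also $v_k(u+th)\to v_k(x)$.

The second term of (11) tends to zero if $b_k(x)=0$. It also does so if $\zeta_k(x)>0$, because $v_k$ is then constant near $x$. Since $\zeta_j(x)=0$ forces $b_k(x)=0$ for all $k>j$, at most one index $j$ remains. For that index the second term equals $\sum_{n\in M}\tau_nh_{j,n}e_{j,n+1}$, where $\tau_n\in[0,8]$ and $M=\{n\mid x_{j,n}\in\rho_jC\}$ is finite.

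Thus (2) holds with the set $\mathcal A$ of all operators

$$I-\sum_kv_k(x)\otimes\xi_k-\sum_{n\in M}\tau_n\,e_{j,n+1}\otimes e_{j,n}^*,$$

where $\xi_k$ and $\tau_n$ range as above. The last sum is absent if no index $j$ remains. The $k$th term of the first sum ranges over a finite-dimensional compact convex set and has norm at most $2^{-k}$. So $\mathcal A$ is compact and convex, and its elements are compact perturbations of $I$. They are injective by the same triangular structure, and hence invertible by the Fredholm alternative.

*The range.* Let $\pi_k$ be the projection onto rows $1,\dots,k-1$. Then $\pi_kf=f\pi_k$. On $\pi_kX$, the mapping $f$ is injective and differs locally from $I$ by a continuous mapping with finite-dimensional range. By Schauder's invariance of domain theorem, it is an open mapping of $\pi_kX$.

Put $y_k=f(c_k)+\rho_ke_{k,1}$; its $k$th row is $(\rho_k,0,0,\dots)$. Suppose that $f(x)=y$ with $y$ sufficiently close to $y_k$. Then $\pi_kx$ is close to $c_k$, so $b_k(x)=1$. Moreover $x_{k,1}=y_{k,1}>\rho_k/2$, and by induction

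$$x_{k,n+1}=y_{k,n+1}+\rho_k>\rho_k/2\quad\text{for all }n.$$

This is impossible in $c_0$. Hence $y_k\notin\operatorname{cl}f(X)$. The points $y_k$ accumulate at every point of $\operatorname{cl}f(X)$, so this set has empty interior. ■

Taking the direct sum with the identity extends both constructions.

**Corollary 3.1.** *Suppose that $X$ has a complemented subspace isomorphic to $\ell_2$ or $c_0$. Then there is an injective Lipschitz mapping $f:X\to X$ which satisfies* (NS) *everywhere and whose range has empty interior.*

This applies to every infinite-dimensional Hilbert space, to $L^p[0,1]$ for $1<p<\infty$, and to $C[0,1]$. We do not know whether it holds in every infinite-dimensional Banach space, or whether (NS) at every point is compatible with nowhere dense range in $\ell_2$.

## 5. COLLECTIONS OF SETS

Two intersecting sets are *extremal* (property $(E)_S$ of [12]) if arbitrarily small translations make them disjoint. Their limiting constant at a common point $z$ is

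$$\bar\eta[\Omega_1,\Omega_2](z)=\inf\big\{\|z_1^*+z_2^*\|\ \big|\ z_i^*\in\bar N(z|\Omega_i),\ \|z_1^*\|+\|z_2^*\|=1\big\}.$$

For closed sets in finite dimensions, extremality forces this constant to vanish [12, Theorem 4]. In infinite dimensions this can fail for a Lipschitz manifold and every translate of a closed subspace which meets it. As in [12], $H\times H$ carries the maximum norm.

**Theorem 4.** *Let $f$ be the mapping of Theorem 2, let $\Omega_1=\operatorname{gph}f$, and let $\Omega_2$ be any translate of $H\times\{0\}$ which meets $\Omega_1$. Then the two sets are extremal, they have exactly one common point $z$, and $\bar\eta[\Omega_1,\Omega_2](z)>0$.*

*Proof.* Since $f$ is injective, $\Omega_2=H\times\{f(x)\}$ for a unique $x$, and $z=(x,f(x))$. The sets $H\times\{d\}$, $d\in D$, miss $\Omega_1$. As $D$ is dense, this proves extremality.

By Corollary 2.1, there is an $\alpha>0$ such that $\|x^*\|\ge\alpha\|y^*\|$ for every $z_1^*=(x^*,y^*)\in\bar N(z|\Omega_1)$. Normals to $\Omega_2$ have the form $z_2^*=(0,v^*)$. Therefore

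$$\|z_1^*\|+\|z_2^*\|\le\|x^*\|+2\|y^*\|+\|y^*+v^*\|\le(1+2/\alpha)\,\|z_1^*+z_2^*\|.$$

Thus $\bar\eta[\Omega_1,\Omega_2](z)\ge\alpha/(\alpha+2)$. ■
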